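\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}

\title{A Short Proof for Submodular Sequencing from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits sequential submodular maximization when the objective is seen only through random sequences and their observed utilities. For monotone submodular functions of curvature $c$, Yuan and Tang gave an algorithm with approximation ratio $\max\{(1-c)^2,\alpha\frac{1-c}{1+c-c^2}\}-o(1)$, where $\alpha$ is the probability that a random sequence avoids the optimal one. We give a short, self-contained proof of their theorem in which both terms of the ratio come from one two-sided inequality. The proof never asks a random sequence to avoid the optimum. It therefore also shows that deleting one line of the algorithm removes the factor $\alpha$.
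\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns in learning tasks such as summarization \citep{LB11} and active learning \citep{GK11}. When the chosen items are shown as a list, their order matters too. In \emph{sequential submodular maximization} \citep{ANSS22}, we look for a list $\pi$ of $k$ items that maximizes $F(\pi)=\sum_{j=1}^k f_j(\pi_{[j]})$, where each $f_j$ is submodular and $\pi_{[j]}$ consists of the first $j$ items. For an online retailer, the $j$-th term accounts for purchases by customers who stop reading after $j$ products.

A retailer usually has records of past lists and purchases, but no oracle for $F$. \citet{YT24} showed that uniformly sampled records suffice when the functions have bounded \emph{curvature} $c$, meaning that every item always keeps a $1-c$ fraction of its stand-alone value. For $n$ items, their main theorem gives the ratio $\max\{(1-c)^2,\alpha\rho\}-o(1)$, where
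\[
\rho=\frac{1-c}{1+c-c^2},\qquad
\alpha=\prod_{s=0}^{k-1}\frac{n-k-s}{n-s}=\binom{n-k}{k}\Big/\binom{n}{k}\in[0,1].
\]

Our contribution is a simpler proof of this theorem, for the same algorithm and the same samples. The algorithm estimates an additive score $D(\pi)$ and the mean utility $M$ of a random list. We show that every list satisfies
\[
(1-c)D(\pi)\le F(\pi)\le D(\pi)+cM.
\]
Bounding $M$ by the optimum gives the ratio $(1-c)^2$. Keeping a random list as a fallback gives the ratio $\rho$.

\section{Related Work}
Optimization from samples was introduced by \citet{BRS17}, who proved it impossible in general and obtained the ratio $(1-c)^2$ for set functions under product distributions. \citet{BRS16} gave the ratio $\rho$ for set functions under uniform samples, with a matching lower bound. Two ideas used below are theirs: returning the better of a top-scoring solution and a random one, and bounding the optimum by the top score plus $c$ times the value of a random solution.

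\citet{YT24} carried this approach over to sequences. (A conference version is \citealp{YCGT25}; our comparisons refer to the arXiv version.) They observed that a step of \citet{BRS16} needs the random solution to be disjoint from the optimum. Their proof therefore introduces a second random sequence that avoids the optimum, merges it with the optimum into a virtual sequence, and passes twice between the two distributions at the price of $\alpha$. The ratio $(1-c)^2$ is proved separately. We need none of these constructions, and Lemmas~\ref{lem:set} and~\ref{lem:seq} below take the place of their Lemmas 1, 2, 4 and 5.

Our main tool is the splitting of a function of curvature $c$ into a modular part and a monotone remainder. We use the splitting of \citet[Section 2.2]{IJB13}; \citet{SVW17} use a closely related one for maximization. Upper bounds on the optimum of the form ``$c$ times the current value plus a sum of marginals'' go back to \citet{CC84} and, for independently sampled sets, to \citet{V10}. Lemma~\ref{lem:set} is a variant of these bounds. What we add is the observation that this variant is unaffected by overlap with the optimum, and that one random sequence lets us apply it at all positions at once. The only outside result used in the analysis is Hoeffding's inequality.

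\section{Preliminaries and Problem Formulation}
Let $\Omega$ be a set of $n$ items and let $1\le k\le n$. For $f:2^\Omega\to\mathbb{R}$, write $f(i\mid X)=f(X\cup\{i\})-f(X)$. The function $f$ is \emph{monotone} if these marginals are nonnegative. It is \emph{submodular} if $f(i\mid X)\ge f(i\mid Y)$ whenever $X\subseteq Y$ and $i\notin Y$. It has \emph{curvature} $c\in[0,1]$ if $f(i\mid X)\ge(1-c)f(\{i\})$ whenever $i\notin X$.

\subsection{Utility Function}
Throughout, $f_1,\dots,f_k$ are monotone submodular functions of curvature $c$. As in \citet{YT24}, the empty sequence has value zero, so $f_j(\emptyset)=0$. A \emph{sequence} $\pi=(\pi_1,\pi_2,\dots)$ consists of at most $k$ distinct items. We write $\pi_{[j]}$ for the set of its first $j$ items, or of all its items if it has fewer than $j$. Its utility is
\[
F(\pi)=\sum_{j=1}^k f_j(\pi_{[j]}).
\]
Let $\pi^*$ maximize $F$. By monotonicity we may take it to have length $k$, and we assume $F(\pi^*)>0$ since otherwise there is nothing to prove. Let $\Pi$ be a uniformly random sequence of length $k$, and put $M=\E[F(\Pi)]$.

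\subsection{Problem Formulation}
The input consists of $c$ and $N$ independent samples $(\pi,\phi(\pi))$ from the \emph{two-stage uniform} distribution. The length of $\pi$ is uniform on $\{1,\dots,k\}$, and $\pi$ is uniform among the sequences of that length. Given $\pi$, the observation $\phi(\pi)$ lies in $[0,\delta]$ and has mean $F(\pi)$. When observations are exact, we may take $\delta=F(\pi^*)$.

We want an output whose utility is a large fraction of $F(\pi^*)$, with high probability over the samples. Two conventions are implicit in the proof of \citet{YT24}. A randomly drawn output is valued by its expected utility, and the $o(1)$ term is an additive sampling error divided by $F(\pi^*)$. Section~\ref{sec:disc} shows that the theorem needs both.

\section{Algorithm Design}
We recall the algorithm of \citet{YT24}. Fix $i\in\Omega$ and $0\le t\le k-1$. Let $\Pi_{t,-i}$ be a uniform sequence of length $t$ that omits $i$. Appending $i$ to it gives a uniform sequence $\Pi_{t+1,i}$ of length $t+1$ that ends in $i$. This changes only the terms of $F$ with $j>t$, so the expected gain is
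\begin{equation}\label{eq:delta}
\Delta(i,t):=\E[F(\Pi_{t+1,i})]-\E[F(\Pi_{t,-i})]=\sum_{j=t+1}^k\E\big[f_j(i\mid\Pi_{t,-i})\big],
\end{equation}
where the last expression treats $\Pi_{t,-i}$ as a set.

The samples are collected into overlapping \emph{groups}. The group $\Phi_{t+1,i}$ holds those of length $t+1$ that end in $i$, the group $\Phi_{t,-i}$ holds those of length $t$ that omit $i$, and $\Phi_k$ holds those of length $k$. Let $\avg$ denote the average observation in a group, taken to be $0$ if the group is empty. Then $\widetilde\Delta(i,t)=\avg(\Phi_{t+1,i})-\avg(\Phi_{t,-i})$ estimates $\Delta(i,t)$, and $\avg(\Phi_k)$ estimates $M$. The true and estimated \emph{scores} of a sequence of length $k$ are
\[
D(\pi)=\sum_{t=1}^k\Delta(\pi_t,t-1),\qquad
\widetilde D(\pi)=\sum_{t=1}^k\widetilde\Delta(\pi_t,t-1).
\]
Maximizing $\widetilde D$ amounts to finding a maximum-weight assignment of distinct items to the $k$ positions, which takes polynomial time.

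\begin{algorithm}[ht]
\caption{Sequencing-from-Samples \citep{YT24}}\label{alg}
\begin{algorithmic}[1]
\STATE Compute a sequence $\pi^s$ of length $k$ that maximizes $\widetilde D$.
\STATE If $(1-c)^2\ge\alpha\rho$, return $\pi^s$.
\STATE Put $A=(1-c)\widetilde D(\pi^s)$ and $B=\avg(\Phi_k)$. If $A\ge B$, return $\pi^s$.
\STATE Return a uniformly random sequence of length $k$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
The analysis rests on two lemmas. The first is a deterministic inequality for one set function, in which the sets $S$ and $R$ may overlap arbitrarily. The second averages it over a random sequence.

\begin{lemma}\label{lem:set}
Let $f$ be monotone and submodular with curvature $c$ and $f(\emptyset)=0$. Let $S=\{s_1,\dots,s_j\}$ be a set of $j$ items, let $R\subseteq\Omega$, and let $R_t\subseteq R\setminus\{s_t\}$ for $t=1,\dots,j$. Then $d=\sum_{t=1}^j f(s_t\mid R_t)$ satisfies
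\[
(1-c)\,d\le f(S)\le d+c\,f(R).
\]
\end{lemma}

\begin{proof}
Put $w(X)=\sum_{i\in X}f(\{i\})$ and $g=f-(1-c)w$. Submodularity gives $f\le w$ and $d\le w(S)$. The function $g$ is submodular with $g(\emptyset)=0$, and the curvature condition says exactly that $g$ is monotone. Hence $0\le g\le cf$.

From $g(S)\ge0$ we get $f(S)\ge(1-c)w(S)\ge(1-c)d$. Next, since $g$ is monotone and submodular,
\[
g(S)\le g(R\cup S)\le g(R)+\sum_{t:\,s_t\notin R}g(s_t\mid R)\le cf(R)+\sum_{t=1}^j g(s_t\mid R_t).
\]
The last sum equals $d-(1-c)w(S)$. Adding $(1-c)w(S)$ to both ends gives $f(S)\le cf(R)+d$.
\end{proof}

\begin{lemma}\label{lem:seq}
Every sequence $\pi$ of length $k$ satisfies
\[
(1-c)D(\pi)\le F(\pi)\le D(\pi)+cM.
\]
\end{lemma}

\begin{proof}
For $t=1,\dots,k$, let $R_t$ consist of the first $t-1$ items of $\Pi$ after $\pi_t$ is deleted from it, if present. By symmetry, $R_t$ is a uniform $(t-1)$-subset of $\Omega\setminus\{\pi_t\}$. So \eqref{eq:delta} gives
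\[
D(\pi)=\sum_{j=1}^k\E[d_j],\qquad\text{where } d_j=\sum_{t=1}^j f_j(\pi_t\mid R_t).
\]
For $t\le j$ we have $R_t\subseteq\Pi_{[j]}\setminus\{\pi_t\}$. By Lemma~\ref{lem:set},
\[
(1-c)\,d_j\le f_j(\pi_{[j]})\le d_j+c\,f_j(\Pi_{[j]}).
\]
Sum over $j$ and take expectations.
\end{proof}

We can now prove the theorem of \citet{YT24}, with its $o(1)$ term made explicit.

\begin{theorem}\label{thm}
Let $\pi^\diamond$ be the output of Algorithm~\ref{alg}, and let $0<\eta\le\delta$. With probability at least $1-4nk\exp\big(-N\eta^2/(4nk^3\delta^2)\big)$ over the samples,
\[
\E[F(\pi^\diamond)]\ge\max\Big\{(1-c)^2,\ \alpha\,\frac{1-c}{1+c-c^2}\Big\}F(\pi^*)-2\eta,
\]
where the expectation is only over the draw in Line 4. In particular, $N\ge n^7(\delta/F(\pi^*))^2$ samples give the ratio $\max\{(1-c)^2,\alpha\rho\}-2/n$ with probability at least $1-4n^2e^{-n/4}$.
\end{theorem}

\begin{proof}
By a routine concentration bound (Lemma~\ref{lem:sample} in the appendix), with the stated probability we have $|B-M|\le\eta$ and $|\widetilde D(\pi)-D(\pi)|\le\eta$ for all $\pi$ of length $k$. Assume this holds. Apply the lower bound of Lemma~\ref{lem:seq} to $\pi^s$ and the upper bound to $\pi^*$. Since $\widetilde D(\pi^*)\le\widetilde D(\pi^s)$, we get
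\begin{equation}\label{eq:main}
F(\pi^s)\ge A-\eta,\qquad (1-c)F(\pi^*)\le A+c(1-c)M+(1-c)\eta.
\end{equation}
Substituting $M\le F(\pi^*)$ in \eqref{eq:main} gives
\begin{equation}\label{eq:first}
F(\pi^s)\ge(1-c)^2F(\pi^*)-2\eta.
\end{equation}
Substituting $M\le B+\eta$ instead gives $(1-c)F(\pi^*)\le(1+c-c^2)\max\{A,B\}+\eta$. As $F(\pi^s)\ge A-\eta$ and $M\ge B-\eta$, the sequence chosen by Lines 3--4 has expected utility at least
\begin{equation}\label{eq:second}
\max\{A,B\}-\eta\ge\rho F(\pi^*)-2\eta.
\end{equation}
If $(1-c)^2\ge\alpha\rho$, the claim is \eqref{eq:first}. Otherwise it follows from \eqref{eq:second} and $\alpha\le1$. For the last statement, take $\eta=F(\pi^*)/n$ and use $k\le n$.
\end{proof}

With the $N=n^8$ samples used by \citet{YT24}, the choice $\eta=\delta/n$ gives failure probability at most $4n^2e^{-n^2/4}$ and loss $2\delta/n$. This is the $O(\delta/n)$ loss that they write as $o(1)F(\pi^*)$.

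\subsection{Discussions}\label{sec:disc}
We close with three remarks, on the factor $\alpha$, on set functions, and on the form of the guarantee.

First, the derivation of \eqref{eq:second} does not use the test in Line 2. Hence \emph{Algorithm~\ref{alg} with Line 2 deleted has expected utility at least $\rho F(\pi^*)-2\eta$ for every $k\le n$}, with the same probability. This bound is never worse than Theorem~\ref{thm}, because $(1-c)^2=\rho\,(1-c^2(2-c))\le\rho$. The gain can be substantial, since $\alpha\le(1-k/n)^k\le e^{-k^2/n}$. For $c=1/2$ and $k\ge\sqrt n$, the ratio rises from $1/4$ to $2/5$. Inequality \eqref{eq:first} does not use the test either, so we also recover the guarantee of \citet{YT24} for returning $\pi^s$ when $c$ is unknown.

Second, the overlap problem that \citet{YT24} found in the analysis of \citet{BRS16} costs nothing for set functions either. For $f$ as in Lemma~\ref{lem:set}, let $v_i=\E[f(i\mid\Pi_{k-1,-i})]$. Given a set $S$ of size $k$, apply that lemma with $R=\Pi_{[k]}$ and with $R_t$ the first $k-1$ items of $\Pi$ other than $s_t$. Taking expectations,
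\[
(1-c)\sum_{i\in S}v_i\le f(S)\le\sum_{i\in S}v_i+c\,\E[f(\Pi_{[k]})].
\]
As in \eqref{eq:second}, either the $k$ items with the largest $v_i$ or, in expectation, a uniform $k$-set achieves the ratio $\rho$.

Third, neither of the two conventions can be dropped.

\emph{The expectation is needed.} Take $k=1$, $c=1/2$, exact observations, and a set $T$ of $3n/4$ items. Let $f_1(X)=\frac12|X\cap T|+\frac12\min\{1,|X\cap T|\}$. Then $\alpha\rho=\frac25(1-\frac1n)>\frac14$ and $A\le\frac12$, while $B$ concentrates at $\frac34$. So with high probability the algorithm reaches Line 4, where its output has utility $0$ with probability $1/4$. With exact observations, one can avoid the expectation by letting Line 4 return the best sampled sequence of length $k$, whose utility is at least $B$.

\emph{The sample size must depend on $\delta/F(\pi^*)$.} Take $k=1$, $c=0$, observations in $\{0,1\}$, and $f_1(X)=q\,|X\cap\{i^*\}|$ for a uniformly random item $i^*$. All observations are $0$ with probability at least $1-Nq$, so no algorithm finds $i^*$ with probability above $1/n+Nq$. For $q=2^{-n}$, a sample size polynomial in $n$ alone cannot give any constant ratio.

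\section{Appendix}
We use the following inequality of \citet{H63}. The average of $m$ independent random variables with values in $[0,\delta]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2m\varepsilon^2/\delta^2)$. The next lemma plays the role of the sampling estimates in \citet{BRS16} and \citet{YT24}.

\begin{lemma}\label{lem:sample}
Let $0<\eta\le\delta$. With probability at least $1-4nk\exp\big(-N\eta^2/(4nk^3\delta^2)\big)$, we have $|\avg(\Phi_k)-M|\le\eta$ and $|\widetilde D(\pi)-D(\pi)|\le\eta$ for every sequence $\pi$ of length $k$.
\end{lemma}

\begin{proof}
Each $\widetilde D(\pi)$ is a signed sum of $2k$ group averages. So it suffices that every group average be within $\eta/(2k)$ of the expectation it estimates. The groups $\Phi_{0,-i}$ are empty and give the exact value $0$. There are at most $2nk$ other groups. A sample falls in such a group with probability $p$ equal to $\frac1{nk}$, $\frac{n-t}{nk}$ or $\frac1k$, so $p\ge\frac1{nk}$.

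Fix one of these groups, condition on which samples fall in it, and let $m$ be their number. Their observations are independent, and each has the expectation being estimated as its mean. By Hoeffding's inequality, the group fails with probability at most $2e^{-mx}$, where $x=\eta^2/(2k^2\delta^2)\le1/2$. This bound is trivially true for $m=0$. Since $m$ is binomial with parameters $N$ and $p$, and $1-e^{-x}\ge x/2$, the unconditional failure probability is at most
\[
2\,\E[e^{-mx}]=2\big(1-p(1-e^{-x})\big)^N\le2e^{-Npx/2}\le2\exp\Big(-\frac{N\eta^2}{4nk^3\delta^2}\Big).
\]
A union bound over the groups completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asadpour et~al.(2022)]{ANSS22}
A.~Asadpour, R.~Niazadeh, A.~Saberi, and A.~Shameli.
Sequential submodular maximization and applications to ranking an assortment of products.
In \emph{ACM Conference on Economics and Computation}, 2022.

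\bibitem[Balkanski et~al.(2016)]{BRS16}
E.~Balkanski, A.~Rubinstein, and Y.~Singer.
The power of optimization from samples.
In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Balkanski et~al.(2017)]{BRS17}
E.~Balkanski, A.~Rubinstein, and Y.~Singer.
The limitations of optimization from samples.
In \emph{ACM Symposium on Theory of Computing}, 2017. arXiv:1512.06238.

\bibitem[Conforti and Cornu\'ejols(1984)]{CC84}
M.~Conforti and G.~Cornu\'ejols.
Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado--Edmonds theorem.
\emph{Discrete Applied Mathematics}, 7:251--274, 1984.

\bibitem[Golovin and Krause(2011)]{GK11}
D.~Golovin and A.~Krause.
Adaptive submodularity: Theory and applications in active learning and stochastic optimization.
\emph{Journal of Artificial Intelligence Research}, 42:427--486, 2011.

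\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Iyer et~al.(2013)]{IJB13}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
Curvature and optimal algorithms for learning and minimizing submodular functions.
In \emph{Advances in Neural Information Processing Systems 26}, 2013. arXiv:1311.2110.

\bibitem[Lin and Bilmes(2011)]{LB11}
H.~Lin and J.~Bilmes.
A class of submodular functions for document summarization.
In \emph{Annual Meeting of the Association for Computational Linguistics}, 2011.

\bibitem[Sviridenko et~al.(2017)]{SVW17}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
\emph{Mathematics of Operations Research}, 42:1197--1218, 2017. arXiv:1311.4728.

\bibitem[Vondr\'ak(2010)]{V10}
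J.~Vondr\'ak.
Submodularity and curvature: The optimal algorithm.
\emph{RIMS K\^oky\^uroku Bessatsu}, B23:253--266, 2010.

\bibitem[Yuan et~al.(2025)]{YCGT25}
J.~Yuan, Q.~Cai, X.~Gao, and S.~Tang.
Learning submodular sequencing from samples.
In \emph{ECML PKDD}, pages 219--234, 2025.

\bibitem[Yuan and Tang(2024)]{YT24}
J.~Yuan and S.~Tang.
Learning submodular sequencing from samples.
arXiv:2409.05265, 2024.

\end{thebibliography}

\end{document}
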